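# The complexity of global minimization for Tikhonov functionals with sparsity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing a global minimizer, up to a prescribed accuracy, of a nonlinear Tikhonov functional with $\ell^p$-penalty. We give an algorithm that needs no source condition, smallness condition or starting value. For autoconvolution with a quadratic or Fourier sparsity penalty it handles arbitrary data in time $\exp(O(\log^3S))$, where $S$ bounds the size of the data, the inverse regularization parameter and the inverse accuracy. Under the exponential time hypothesis, the exponent 3 is optimal for the quadratic penalty. With a Haar wavelet penalty and $1\le p<2$ the problem is strongly NP-hard. For a Hammerstein equation and a coefficient problem with the same Haar penalty, our algorithm runs in polynomial time.

*Keywords:* Tikhonov regularization, global optimization, sparsity, autoconvolution, computational complexity.

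## 1. Introduction

The convergence theory of Tikhonov regularization for nonlinear ill-posed problems is a theory of global minimizers. This holds for quadratic penalties [9] and for the sparsity promoting penalties that followed [8]; see [23] for an overview. Since the functional is not convex, one has to ask whether such minimizers can be computed.

Ramlau's TIGRA method [21] answers this question under a source condition with a small source element, by following the minimizers along decreasing regularization parameters. Related results are due to Kokurin [18]. Wang, Anzengruber, Ramlau and Han [25] extended TIGRA to $\ell^p$-penalties with $1<p\le2$, and Zhong and Wang [26] to $p$-convex penalties. For certain PDE models, polynomial-time statistical estimators have recently been obtained from stability estimates [24].

The standard test problem for TIGRA, however, lies outside its theory. It is given by the autoconvolution operator [11]
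$$G(f)(s)=\int_0^sf(s-t)f(t)\,dt,\qquad s\in[0,1],\quad f\in L^2[0,1].$$
The authors of [25] use it with a Haar wavelet penalty. They observe good results from many starting values, but point out that their assumptions cannot hold (compare [5]). The tangential cone condition is not available either [1]. There are local and problem-specific methods [4, 13, 16] and a regularization theory by lifting [2]. We are not aware of a subexponential algorithm that is guaranteed to minimize the functional globally, nor of a hardness result.

In this paper we consider
$$\Phi_\alpha(x)=\frac12\|F(x)-y^\delta\|^2+\frac\alpha p\|x\|_{\ell^p}^p,\qquad 0<p\le2,\tag{1.1}$$
and ask for $x$ with $\Phi_\alpha(x)\le\inf\Phi_\alpha+\varepsilon$. If $S$ bounds $1/\varepsilon$, $\alpha^{\pm1}$ and the size of the data, our results are as follows.

| Operator | Penalty | Cost | Reference |
|---|---|---|---|
| autoconvolution | Fourier basis, $0<p\le2$ | $\exp(O(\log^3S))$ | Theorem 4.2 |
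| autoconvolution | $p=2$ | exponent 3 is optimal under ETH | Theorem 5.1 |
| autoconvolution | Haar basis, $1\le p<2$ | strongly NP-hard | Theorem 5.2 |
| Hammerstein, coefficient problem | Haar basis, $0<p\le2$ | $S^{O(1)}$ | Corollary 4.4 |

Here ETH is the exponential time hypothesis. The first three rows concern the undiscretized functional, and they cover all three cases $p=1.2,\ 1.6,\ 2$ tested in [25].

The algorithm, which we call *hierarchical elimination*, rests on three steps.

- Add auxiliary unknowns so that the nonlinearity acts on small groups of variables, and different groups interact only through a quadratic form.
- Merge the groups along a binary tree, keeping a list of partial solutions at each vertex.
- Discard a partial solution if a cheaper one has almost the same influence on all remaining variables.

For autoconvolution the groups are frequencies. They interact through Cauchy matrices, whose small numerical rank keeps the lists short.

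Pruning of lists goes back to Ibarra and Kim [14]. Optimization along decompositions of small width is treated in [3, 7], and the rank estimate is that of the fast multipole method [12]. The hardness result [6] concerns $p<1$ with a matrix as part of the input, whereas our operator is fixed and our penalty is convex. The sign problem in Section 5 is related to phaseless interpolation, which is NP-complete [20]. Our use of many scales was suggested by quasi-polynomial lower bounds in hyperbolic geometry [17].

Section 2 contains notation and our structural assumption. We analyze the algorithm in Section 3 and apply it in Section 4. The lower bounds are stated in Section 5, and the longer proofs are deferred to Section 6.

## 2. Preliminaries

We fix a rational $p\in(0,2]$, on which constants may depend. Logarithms are to base 2. Let $\{\psi_i\}$ be the real trigonometric basis or the Haar basis of $L^2[0,1]$, orthonormal and in the usual order. Put $Tx=\sum_ix_i\psi_i$. The autoconvolution problem is (1.1) with $F=G\circ T$. We often use $\|f_1*f_2\|_\infty\le\|f_1\|\|f_2\|$ and $\|x\|_{\ell^2}\le\|x\|_{\ell^p}$.

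**Definition 2.1.** An *instance* consists of rational numbers $\alpha,\varepsilon>0$ and a step function $y^\delta$ with rational values on $n$ equal subintervals. It has *size* $S\ge2$ if $n$, $\|y^\delta\|_\infty$, $\alpha$, $1/\alpha$, $1/\varepsilon$ and its encoding length are at most $S$. An *$\varepsilon$-minimizer* is a finite rational list $x=(x_1,x_2,\dots)$, extended by zeros, with $\Phi_\alpha(x)\le\inf_{\ell^p}\Phi_\alpha+\varepsilon$.

Algorithms are deterministic, and time is counted in bit operations. The value of $\Phi_\alpha$ at an $\varepsilon$-minimizer can be computed within $\varepsilon$ in time polynomial in $S$ and the length of the list. For lower bounds it therefore suffices to consider the approximation of $\inf\Phi_\alpha$.

**Lemma 2.2.** *Let $e_k(t)=e^{2\pi ikt}$ and $f=\sum_kc_ke_k\in L^2[0,1]$. Then*
$$G(f)(t)=\sum_k(c_k^2\,t+2c_ku_k)\,e_k(t),\qquad u_k=\sum_{j\ne k}\frac{c_j}{2\pi i(k-j)},\qquad |u_k|\le\|f\|.\tag{2.1}$$

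*Proof.* We have $e_k*e_k=te_k$, and $e_j*e_k=(e_k-e_j)/(2\pi i(k-j))$ for $j\ne k$. This gives (2.1) for trigonometric polynomials. The bound on $u_k$ follows from Cauchy–Schwarz, and the general case follows by continuity. ∎

We also record that, for integers $k\neq0$,
$$\int_0^1te_k\,dt=\frac1{2\pi ik},\qquad\int_0^1t^2e_k\,dt=\frac1{2\pi ik}+\frac1{2\pi^2k^2}.\tag{2.2}$$

Although $G$ is not compact, polynomially many frequencies suffice. The proof is in Section 6.1.

**Lemma 2.3.** *For the trigonometric basis there are integers $K,R\le S^{O(1)}$, depending only on $S$, such that the minimum of $\Phi_\alpha$ over $[-R,R]^{2K+1}$ is at most $\inf\Phi_\alpha+\varepsilon/2$.*

We now describe the structure used by the algorithm. Let $F$ map $D=[-R,R]^n$ into a Hilbert space. Consider $N$ *sites*, which are the leaves of a binary tree. The set of sites below a vertex is called a *cluster*.

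**Assumption 2.4.** We have $N,R\le S$, and there are auxiliary unknowns $u\in U=[-S,S]^{n'}$. The components of $z=(x,u)$ are distributed among the sites. The part $z_i$ at site $i$ has at most $b$ components, where $b$ is a fixed constant.

There are maps $g_i(z_i)\in\mathbb R^b$, with norm and Lipschitz constant at most $S$, and linear maps $B,L$ of norm at most $S$, such that $g(z)=(g_i(z_i))_i$ satisfies:

1. For every $x\in D$ there is $u\in U$ with $Lg(x,u)=0$.
2. $\|Bg(z)-F(x)\|\le S\|Lg(z)\|$ for all $z\in D\times U$.

The values of $g$ and the entries of $B^*B$, $B^*y^\delta$ and $L$ can be computed to accuracy $S^{-O(1)}$ in time $S^{O(1)}$.

We write $r(\theta)$ for the smallest $r$ such that, for every cluster $I$, the off-diagonal blocks $(B^*B)_{I^cI}$ and $(L^*L)_{I^cI}$ lie within $\theta$, in operator norm, of matrices of rank at most $r$.

**Remark 2.5.** If the rows of $L$ are also attached to sites, then
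$$(L^*L)_{I^cI}=(L_{II^c})^*L_{II}+(L_{I^cI^c})^*L_{I^cI}.$$
Thus, if both off-diagonal blocks of $L$ are within $\theta$ of rank $r$, this block is within $2S\theta$ of rank $2r$.

## 3. The hierarchical elimination method

In this section Assumption 2.4 holds, and $\|y^\delta\|,\alpha,1/\varepsilon\le S$. Note that $\|g(z)\|\le S^2$. We set $\Gamma=S^2+8S^9$, $\eta=1/(8S^4)$ and
$$\Psi(z)=\frac12\|Bg(z)-y^\delta\|^2+\frac\Gamma2\|Lg(z)\|^2+\frac\alpha p\|x\|_{\ell^p}^p.$$
With $Q=B^*B+\Gamma L^*L$ this has the form $\frac12\langle Qg,g\rangle+\sum_i\chi_i(z_i)+\text{const}$. For a cluster $I$ we define the *energy* and the *field* of a partial assignment $z_I$ by
$$\Psi_I(z_I)=\frac12\langle Q_{II}g_I,g_I\rangle+\sum_{i\in I}\chi_i(z_i),\qquad h_I(z_I)=Q_{I^cI}\,g_I.$$
Then
$$\Psi(z)=\Psi_I(z_I)+\langle h_I(z_I),g_{I^c}\rangle+\text{terms independent of }z_I.\tag{3.1}$$

> **Algorithm 1 (hierarchical elimination).** Fix a product grid in $D\times U$. For each cluster $I$, children before parents:
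>
> 1. If $I$ is a single site, the candidates are the grid values of $z_I$. Otherwise they are all pairs from the lists of the two children.
> 2. Sort the candidates by increasing energy, and start with an empty list $\mathcal L_I$.
> 3. In this order, add a candidate to $\mathcal L_I$ if its field is at distance greater than $\eta$ from the fields of all current members.
>
> Return the first member of the list at the root.

### 3.1. Reduction to a finite problem

**Lemma 3.1.** *We have $\Phi_\alpha(x)\le\Psi(x,u)+\varepsilon/4$ on $D\times U$. On a uniform grid with $S^{O(1)}$ values per coordinate, the minimum of $\Psi$ is at most $\min_D\Phi_\alpha+\varepsilon/4$.*

*Proof.* Let $e=\|Lg(z)\|$. Since $\|Bg-y^\delta\|\le2S^3$, condition 2 gives
$$\Phi_\alpha(x)-\Psi(z)\le2S^4e-\frac{\Gamma-S^2}2e^2\le\frac{2S^8}{\Gamma-S^2}\le\frac\varepsilon4.$$
Condition 1 gives $\min\Psi\le\min_D\Phi_\alpha$. The second claim follows because $\Psi$ is Hölder continuous with exponent $\min\{p,1\}$ and constant $S^{O(1)}$. ∎

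### 3.2. Accuracy and length of the lists

**Proposition 3.2.** *The value of $\Psi$ at the output exceeds its minimum on the grid by at most $\varepsilon/4$.*

*Proof.* Start with a minimizer $z$ on the grid and modify it at each cluster, in the order of the algorithm. When we reach $I$, the restrictions of $z$ to the children of $I$ belong to their lists, so $z_I$ is a candidate. Hence $\mathcal L_I$ has a member with no larger energy and with field within $\eta$ of $h_I(z_I)$. Substitute this member for $z_I$. By (3.1), $\Psi$ increases by at most $\eta S^2$.

There are fewer than $2S$ clusters. We therefore arrive at a member of the last list with a total increase of at most $2S^3\eta\le\varepsilon/4$. ∎

**Proposition 3.3.** *Every list has at most $S^{O(r)}$ members, where $r=r(S^{-25})$.*

*Proof.* We have $(1+\Gamma)S^{-25}S^2\le\eta/8$. Thus all fields of a cluster lie within $\eta/8$ of one subspace of dimension at most $2r$. The projections of the listed fields onto this subspace are $\eta/2$-separated and have norm $S^{O(1)}$. A comparison of volumes gives the bound. ∎

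## 4. The global minimization strategy

We can now state the general result. The ranks affect only the running time, and the algorithm does not need to know them.

**Theorem 4.1.** *Let Assumption 2.4 hold and let $\|y^\delta\|,\alpha,1/\varepsilon\le S$. Then Algorithm 1 yields $x\in D$ with $\Phi_\alpha(x)\le\min_D\Phi_\alpha+\varepsilon$ in time $S^{O(1+r(S^{-25}))}$.*

*Proof.* Round $Q$ and the grid values of $g_i,\chi_i$ to $O(\log S)$ digits, so that $\Psi$ changes by at most $\varepsilon/8$ and each field by at most $\eta/8$. The proofs of Propositions 3.2 and 3.3 apply to the rounded problem. Together with Lemma 3.1 they bound the total error by $3\cdot\varepsilon/4+2\cdot\varepsilon/8$. The work is polynomial in $S$ and the maximal length of a list. ∎

**Theorem 4.2.** *For the autoconvolution problem with the trigonometric basis and $0<p\le2$, an $\varepsilon$-minimizer of every instance of size $S$ can be computed in time $\exp(O(\log^3S))$. For $p=2$ this also holds in the Haar basis.*

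*Proof.* By Lemma 2.3 we may restrict to frequencies $|k|\le K$ and work with accuracy $\varepsilon/2$. The sites are $0,\dots,K$, and we choose a tree whose clusters are intervals. Site $k$ carries the coefficient $c_k$ and an independent unknown $u_k$. Both are real for $k=0$, and negative indices denote complex conjugates.

Let $g_k$ consist of the real and imaginary parts of $c_k$, $u_k$, $c_k^2$ and $2c_ku_k$. Let $Bg$ be the series in (2.1), and put
$$(Lg)_k=u_k-\sum_{j\ne k}\frac{c_j}{2\pi i(k-j)}.$$
Then $\|Bg-F(x)\|\le3R\|Lg\|$. Assumption 2.4 holds with a fixed power of $S$ in place of $S$.

It remains to estimate the ranks. Site 0 contributes $O(1)$. By (2.2), the entries of $L$ and $B^*B$ between distinct sites $j,k\ge1$ are fixed linear combinations of $(\pm k-j)^{-1}$ and $(\pm k-j)^{-2}$.

Let $I$ be a cluster and $I'=I\setminus\{0\}$. Split $I'$ into $O(\log K)$ intervals, each with diameter at most its distance from $\mathbb Z\setminus I'$. If $j$ lies in such an interval with midpoint $j_0$, and $k\notin I$, then $|j-j_0|\le\frac13|{\pm k}-j_0|$. Expand the entries in powers of $(j-j_0)/(\pm k-j_0)$ and keep $d$ terms. This gives a matrix of rank $O(d\log K)$ with entrywise error $O(2^{-d})$.

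Taking $d=O(\log S)$ and using Remark 2.5, we obtain $r(S^{-O(1)})=O(\log^2S)$. Theorem 4.1 gives the first claim.

For $p=2$ the functional depends only on $Tx$. It suffices to project the computed trigonometric polynomial onto the first $S^{O(1)}$ Haar functions. ∎

**Corollary 4.3.** *Consider the trigonometric basis with $1\le p\le2$. Let $y\in F(\ell^p)$ and $\|y-y^\delta\|\le\delta$. Suppose that the instances with $\alpha=\delta$ and $\varepsilon=\delta^2$ have size $\delta^{-O(1)}$. Then the outputs $x^\delta$ are computed in time $\exp(O(\log^3(1/\delta)))$. As $\delta\to0$, every sequence of outputs has a subsequence that converges in $\ell^p$ to a solution of minimal $\ell^p$-norm.*

*Proof.* Every solution $\tilde x$ satisfies $\Phi_\alpha(x^\delta)\le\frac32\delta^2+\frac\delta p\|\tilde x\|_{\ell^p}^p$. Hence $F(x^\delta)\to y$ and $\limsup\|x^\delta\|_{\ell^p}\le\|\tilde x\|_{\ell^p}$. A subsequence converges weakly in $\ell^2$. Its limit is a solution, because $G$ is weakly sequentially continuous [1, Proposition 1]. By Fatou's lemma the limit has minimal norm and the norms converge. Together with coordinatewise convergence, this gives convergence in $\ell^p$. ∎

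For operators that are local in space, the method also handles wavelet penalties. Let $x$ consist of the first $n=2^J$ Haar coefficients. Let $\varphi$ be a fixed polynomial-time computable $C^1$ function whose derivative has polynomial growth. Consider
$$F_1(x)(s)=\int_0^s\varphi(Tx(t))\,dt,\qquad F_2(x)=v,\quad\text{where }\ \Delta_nv+\varphi(Tx)\,v=f.$$
In $F_2$ we identify $Tx$ with its vector of values, assume $\varphi\ge0$, and put $\Delta_n=n^2\operatorname{tridiag}(-1,2,-1)$.

**Corollary 4.4.** *For $F_1$ and $F_2$, the functional (1.1) can be minimized over $\mathbb R^n$ up to $\varepsilon$ in time $S^{O(1)}$. Here $S$ bounds $n$, $\alpha^{\pm1}$, $1/\varepsilon$, and the norms and encoding lengths of the data.*

*Proof.* Comparison with $x=0$ confines the minimizers to a cube of size $S^{O(1)}$. The sites are the $n$ cells, and the clusters are the dyadic intervals. Attach each Haar wavelet to the cell just left of its midpoint, and the constant function to the last cell.

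The wavelets supported in a cluster $I$ then occupy all of its sites but one. All other basis functions are constant on $I$. Thus the off-diagonal blocks of $T$ have rank at most one.

For $F_1$ take $g=(x,u,\varphi(u))$ and $Lg=u-Tx$, and let $B$ integrate the step function $\varphi(u)$. For $j<k$, the entry of $B^*B$ between cells $j$ and $k$ depends only on $k$. Hence its off-diagonal blocks have rank at most two.

For $F_2$ use auxiliary unknowns $(u,v)$ and $g=(x,u,v,\varphi(u)v-f)$. Put $Bg=v$ and $Lg=(u-Tx,\ \Delta_nv+\varphi(u)v-f)$. Condition 2 follows from $\|(\Delta_n+\varphi(Tx))^{-1}\|\le1$.

In both cases $r(0)=O(1)$ by Remark 2.5, and Theorem 4.1 applies. ∎

## 5. Lower bounds for the autoconvolution problem

ETH states that, for some $c>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{cn})$. By the sparsification lemma [15] and the linear-size reduction in [22], it implies that 1-in-3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$. In that problem, exactly one of the three literals of each clause has to be true.

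**Theorem 5.1.** *Let $p=2$. Under ETH, no algorithm computes $\varepsilon$-minimizers for all instances of the autoconvolution problem in time*
$$\exp\Big(o\big(\log^3S/(\log\log S)^{10}\big)\Big).$$

**Theorem 5.2.** *Let $1\le p<2$ and use the Haar basis. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $\varepsilon$-minimizers for all instances of the autoconvolution problem in time $S^{O(1)}$. Under ETH, time $\exp(S^c)$ does not suffice for some $c>0$. Both statements hold even if $y^\delta$ is within $\alpha$ of the range of $F$.*

Theorem 5.2 is proved in Section 6.6. The proof of Theorem 5.1 passes through two intermediate problems.

**Definition 5.3.** A *chain system of order $\lambda$* has at most $2^\lambda$ consecutive positions $k$, each with at most $\lambda$ unknowns. One unknown at each position is a sign $\sigma_k=\pm1$. The others range over $[-1,1]$, and two of them are called $q_k$ and $f_k$.

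Position $k$ has at most $\lambda$ *local equations*. These are homogeneous linear equations in the unknowns at $k-1$ and $k$, with coefficients bounded by $2^\lambda$. It also has the *Cauchy equation*
$$f_k-\sum_l\frac{q_l}{k-l-1/2}=0.$$
The system is *strictly unsolvable* if every admissible choice of the unknowns violates some equation by at least $2^{-\lambda}$.

**Definition 5.4.** A *charge system of order $\lambda$* has at most $2^\lambda$ *nodes* $\theta_j$ and *probes* $\nu_l$ in $[-2^\lambda,2^\lambda]$, all at mutual distance at least $2^{-\lambda}$. It also has numbers $c_j,w_l\in[0,2^\lambda]$. We put
$$E(a)=\sum_lw_l\Big(\sum_j\frac{a_j}{\nu_l-\theta_j}\Big)^2,\qquad E^*=\min\{E(a):|a_j|=c_j\text{ for all }j\}.$$

The next three results are proved in Sections 6.3–6.5. The constructions are explicit. An object of order $\lambda$ is computed in time polynomial in $2^\lambda$ and the number of digits required.

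**Proposition 5.5.** *There is $c>0$ with the following property. A 1-in-3-SAT formula with $m\le c\,\ell^3/\log\ell$ clauses can be transformed into a chain system of order $O(\ell\log\ell)$. This system is solvable if the formula is satisfiable, and strictly unsolvable otherwise.*

**Proposition 5.6.** *A chain system of order $\lambda$ can be transformed into a charge system of order $O(\lambda\log^2\lambda)$. We have $E^*\le1$ if the chain system is solvable, and $E^*\ge9$ if it is strictly unsolvable.*

**Proposition 5.7.** *A charge system of order $\lambda$ can be transformed into an autoconvolution instance with $p=2$ and size $2^{O(\lambda)}$, together with a number $\kappa$, such that*
$$|\varepsilon^{-1}\inf\Phi_\alpha+\kappa-E^*|\le1.$$

*Proof of Theorem 5.1.* Given a formula with $m$ clauses, take the least admissible $\ell$ and apply the three propositions. This produces an instance of size $S=2^{O(\ell\log^3\ell)}$ in time $S^{O(1)}=2^{o(m)}$. An $\varepsilon$-minimizer determines $E^*$ within 3, and hence decides satisfiability. Since
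$$\log^3S/(\log\log S)^{10}=O(\ell^3/\log\ell)=O(m),$$
the assumed algorithm would contradict ETH. ∎

## 6. Proofs of selected results

Auxiliary symbols are local to each subsection. The integers $\ell$, $\lambda$ and $m$ are assumed to be large.

### 6.1. Proof of Lemma 2.3

It suffices to consider $x$ with $\Phi_\alpha(x)\le\Phi_\alpha(0)$. Then $f=Tx$ satisfies $\|f\|\le R:=\lceil S^{3/p}\rceil$. Let $J$ be an integer, and call a quantity *small* if it is bounded by $S^{O(1)}J^{-1/2}$.

One of the frequency bands $mJ<|k|\le(m+1)J$, $1\le m\le J$, carries a part $f_1$ of $f$ with norm at most $RJ^{-1/2}$. Let $f_0$ and $f_2$ be the parts below and above this band. Their frequencies differ by more than $J$. The formula for $e_j*e_k$ and Cauchy–Schwarz show that $\|f_0*f_2\|$ is small. Thus $\|G(f)-G(f_0)-G(f_2)\|$ is small.

By (2.1) we have $G(f_i)=tv_i+w_i$, where $v_i$ and $w_i$ contain only frequencies of $f_i$. The coefficients of $v_i$ have $\ell^1$-norm at most $R^2$, and $\|w_i\|\le2R^2$. Since $w_0\perp w_2$, (2.2) and Cauchy–Schwarz show that $\langle G(f_0),G(f_2)\rangle$ is small.

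The functions $y^\delta$ and $ty^\delta$ have variation $O(S^2)$, so their Fourier coefficients are $O(S^2/|k|)$. Hence $\langle y^\delta,G(f_2)\rangle$ is small as well. Altogether,
$$\|G(f)-y^\delta\|^2\ge\|G(f_0)-y^\delta\|^2-S^{O(1)}J^{-1/2}.$$
Passing from $f$ to $f_0$ does not increase the penalty. The claim follows with $K=J^2$, where $J$ is a sufficiently large power of $S$. ∎

### 6.2. An interpolation lemma

**Lemma 6.1.** *There is an absolute constant $C$ with the following property. Let $w\ge1$ and $P\ge Cw$ be integers, and let $b:\mathbb Z+\frac12\to[-1,1]$ vanish outside $[-w,w]$. Then there is a real polynomial $U$ of degree less than $4w$ such that $R(z)=U(z)z^{-P}$ satisfies*
$$|R-b|\le2^{-P/2}\quad\text{on }\mathbb Z+\tfrac12.$$
*The coefficients of $U$, and the values of $R$ for complex $|z|\ge1/8$, are bounded by $(Cw)^P$.*

*Proof.* Let $U$ interpolate $b(\nu)\nu^P$ at the $4w$ half-integers in $[-2w,2w]$. The denominators in Lagrange's formula have modulus $a!\,(4w-1-a)!\ge2^{-4w}(4w-1)!$. Therefore
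$$|U(z)|\le2^{O(w)}w^P(|z|/w)^{4w}\qquad\text{for }|z|\ge2w.$$
In this region $|R(z)|\le2^{O(w)-P}\le2^{-P/2}$, and at the remaining half-integers $R=b$. Cauchy's estimate on $|z|=2w$ bounds the coefficients, and hence also $R$ on $|z|\ge1/8$. ∎

### 6.3. Proof of Proposition 5.5

The idea is that one Cauchy kernel can transmit about $\ell^2/\log\ell$ numbers along a line, each with about $\ell$ digits. This is the origin of the exponent 3. We write $Hf(x)=\mathrm{p.v.}\int f(u)/(x-u)\,du$. This operator has norm $\pi$ on $L^2(\mathbb R)$ and commutes with the derivative $\partial$.

*Step 1: a transmitter and a receiver.* Apply Lemma 6.1 with $w=\ell$, with $b$ the indicator of $\ell-\frac12$, and with $P\ge24\ell$ a constant multiple of $\ell$. Then $R$ is a combination of powers $z^{-a}$ with $P-4\ell<a\le P$. Hence
$$R=\partial^{2\ell}U_1(\partial)z^{-1},$$
where the polynomial $U_1$ has degree less than $P-2\ell$ and coefficients $2^{O(\ell\log\ell)}$.

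Let $J=2P$, let $\beta_0$ be the probability density proportional to $(1-u^2)_+^J$, and put
$$\beta(u)=\sum_{k=1}^J(-1)^{k-1}\binom Jk\frac{\ell J}k\,\beta_0\Big(\frac{\ell Ju}k\Big).$$
This function is supported in $[-1/\ell,1/\ell]$. It has integral one, vanishing moments of orders $1,\dots,J-1$, and $\|\beta\|_1\le2^J$. Its derivatives of order less than $J$ are bounded by $2^{O(\ell\log\ell)}$.

Define $\rho=\partial^\ell\beta$ and $\tau=\partial^\ell U_1(\partial)\beta$. At a half-integer $\nu$ we have $(\rho*H\tau)(\nu)=(\beta*\beta*R)(\nu)$. By Taylor expansion of $R$ in the disc of radius $3/8$ about $\nu$, this differs from $R(\nu)$ by at most $2\cdot4^J(6/\ell)^J(C\ell)^P\le2^{-12\ell}$. Thus
$$|\rho*H\tau-b|\le2^{-11\ell}\quad\text{on }\mathbb Z+\tfrac12.\tag{6.1}$$

*Step 2: many scales.* Let $V=3m+1$, $K=\ell^{C_1}$ and $g=\lfloor\ell/\log K\rfloor$. For $1\le i\le g$, divide $[0,V)$ into the *cells* $\mu=(i,j)$ of *level* $i$, given by $[jK^{-i},(j+1)K^{-i})$. There are at most $2^{2\ell}$ cells. Each cell supports the two functions
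$$\rho_\mu(x)=K^{i/2}\rho(j+\tfrac14-K^ix),\qquad\tau_\mu(x)=K^{i/2}\tau(K^ix-j-\tfrac34).$$
Within one level,
$$\langle\rho_{(i,j)},H\tau_{(i,j')}\rangle=(\rho*H\tau)(j-j'-\tfrac12).$$
For different levels, move $\ell$ derivatives from the narrower function to the wider one. This gives
$$|\langle\rho_\mu,H\tau_{\mu'}\rangle|\le K^{-\ell}\,2^{O(\ell\log\ell)}\le2^{-11\ell}$$
if the integer $C_1$ is large enough. By (6.1), the matrix of these inner products is entrywise within $2^{-11\ell}$ of the shift $Z$, where $(Zt)_{(i,j)}=t_{(i,j-\ell)}$, read as zero for $j<\ell$.

Choose a mesh width $\Delta$ dividing $K^{-g}$, and positions $0\le k<V/\Delta$. For $t=(t_\mu)$ put
$$q_k=\sum_\mu t_\mu\tau_\mu((k+\tfrac12)\Delta),\qquad f_k=\sum_l\frac{q_l}{k-l-1/2},\qquad(Mt)_\mu=\Delta\sum_k\rho_\mu(k\Delta)f_k.$$
The middle sum is the midpoint rule for
$$H\tau_\mu(x)=\int_0^V\frac{\tau_\mu(x-u)-\tau_\mu(x+u)}u\,du$$
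at $x=k\Delta$, and the last sum is a Riemann sum. All integrands have Lipschitz constants $2^{O(\ell\log\ell)}$. Hence, for some $\Delta=2^{-O(\ell\log\ell)}$, the entries of $M-Z$ are at most $2^{-10\ell}$. In the maximum norm,
$$\|M-Z\|\le2^{-8\ell},\qquad\|(1-Z)^{-1}\|\le2^{2\ell}.\tag{6.2}$$

*Step 3: encoding the formula.* Use signs $s_1,\dots,s_V$, where a variable is true if its sign equals $s_1$. A clause becomes an equation $s_1\pm s_a\pm s_b\pm s_c=0$.

Combine groups of $\ell$ such equations with weights $1,5,\dots,5^{\ell-1}$. Each left-hand side is an integer of modulus at most 4, so the combination vanishes only if all its members do. For small $c$ we have $m\le g\ell^2$. The formula is therefore equivalent to a system with integer coefficients,
$$\sum_vA_{i,r,v}\,s_v=0\quad(1\le i\le g,\ r\in\mathbb Z/\ell\mathbb Z),\qquad\sum_v|A_{i,r,v}|\le5^\ell.\tag{6.3}$$

Let the cell $\mu=(i,j)$ lie in $[v-1,v)$. Put $A_\mu=A_{i,j\bmod\ell,v}$ if $\mu$ is among the first $\ell$ cells of level $i$ in this interval, and $A_\mu=0$ otherwise. Set $a(s)_\mu=A_\mu s_v$.

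The entries of $t^0=(1-Z)^{-1}a(s)$ are partial sums of the left-hand sides in (6.3). In the last $\ell$ cells of each level, which we call *terminal*, they are the complete sums. By (6.2), $1-M$ is invertible. Moreover,
$$t=Mt+a(s)+e,\quad\|e\|_\infty\le2^{-3\ell}\qquad\Longrightarrow\qquad\|t-t^0\|_\infty\le\tfrac14,\tag{6.4}$$
because $\|t-t^0\|_\infty\le2^{-6\ell}(\|t-t^0\|_\infty+5^\ell)+2^{-\ell}$.

*Step 4: the chain system.* Let $\mu(i,k)$ be the cell of level $i$ containing $k\Delta$. Position $k$ has the unknowns $\sigma_k,q_k,f_k$ and $t_{i,k},r_{i,k}$ for $1\le i\le g$. Its local equations are:

- $\sigma_k=\sigma_{k-1}$, unless $k\Delta$ is an integer;
- $q_k=\sum_it_{i,k}\,\tau_{\mu(i,k)}((k+\frac12)\Delta)$;
- $t_{i,k}=t_{i,k-1}$, unless $k$ is the first position of $\mu(i,k)$;
- $r_{i,k}=r_{i,k-1}+\Delta\,\rho_{\mu(i,k)}(k\Delta)f_k$, with $r_{i,k-1}$ omitted at the first position of the cell;
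- $t_{i,k}=r_{i,k}+A_{\mu(i,k)}\sigma_k$ at the last position of the cell.

Together with the Cauchy equations, they express $t=Mt+a(s)$. We require $|t_{i,k}|\le\frac12$ in terminal cells, and bound all other real unknowns by one sufficiently large number $2^{O(\ell\log\ell)}$. Dividing each unknown by its bound gives a chain system.

If $s$ solves (6.3), then by (6.4) the exact solution $t$ respects all bounds. Conversely, suppose that all residuals are below $2^{-\lambda}$. Then the $\sigma_k$ are constant on unit intervals and define signs $s$. Let $t_\mu$ be the unscaled value of $t_{i,k}$ at the last position of $\mu$. Summing residuals along the cells gives $t=Mt+a(s)+e$ with $\|e\|_\infty\le2^{O(\ell\log\ell)-\lambda}$.

For a suitable $\lambda=O(\ell\log\ell)$, (6.4) shows that the terminal entries of $t^0$ have modulus at most $3/4$. They are integers, so $s$ solves (6.3). ∎

### 6.4. Proof of Proposition 5.6

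We encode the unknowns by signs, and represent each sign by a group of charges that can only change sign together.

*Step 1: coefficients as values of rational functions.* Let $d\in\{\lambda+1,\lambda+2\}$ be odd. Place the Cauchy equation of position $k$ at the integer $dk$, and its local equations at $dk+1,dk+2,\dots$. Put $z_k=dk+d/2$. The coefficient of $q_l$ in the Cauchy equation at $\nu$ is then $-d/(\nu-z_l)$.

Multiply the local equations by $\Theta=2^{6\lambda}$, and add the terms $-dq_l/(\nu-z_l)$ to them as well. After division by $\Theta$, this changes their residuals by at most $2^{-4\lambda}$.

Replace each real unknown by $\sum_{n=1}^{6\lambda}2^{-n}\sigma^{(n)}$ with signs $\sigma^{(n)}$. An exact solution of the chain system can be rounded to this form with residuals at most $2^{-4\lambda}$. There are now at most $M=6\lambda^2$ signs per position, and at most $2^{2\lambda}$ in total.

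The coefficient of a sign $\sigma_\mu$ from position $k$ in the equation at $\nu$ has the form
$$b(\nu-z_k)+\frac{\gamma}{\nu-z_k},$$
where $b$ vanishes outside $[-2d,2d]$ and $|b|,|\gamma|\le2^{7\lambda}$. By Lemma 6.1, it is within $2^{-7\lambda}$ of $R_\mu(\nu-z_k)$ for all $\nu$, where $R_\mu$ is a real polynomial in $1/z$ without constant term. Moreover, $|R_\mu|\le\Omega$ on $|z|\ge1/8$, for a common bound $1\le\Omega=2^{O(\lambda\log\lambda)}$.

*Step 2: the groups of charges.* Choose an integer $P=O(\lambda\log\lambda)$ with $400\,\Omega\,2^{-P}\le2^{-7\lambda}$, and put
$$\eta=\lambda^{-6},\qquad A=100\,\Omega\,(0.4/\eta)^P.$$
For the signs at position $k$, measure $z$ from $z_k$. Give these signs centres $\xi_\mu\in[-\frac1{16},\frac1{16}]$ at mutual distance at least $1/(8M)$. With the Chebyshev polynomials $\mathsf T_n$, define
$$Y(z)=\frac{\mathsf T_{3P}(\zeta)}{\mathsf T_{4P}(\zeta)},\qquad\zeta=\frac{z-\xi_\mu}\eta.$$
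Write $2\zeta=\phi+\phi^{-1}$ with $|\phi|\ge1$, so that $2\mathsf T_n=\phi^n+\phi^{-n}$. For $|\zeta|\ge2$ this gives
$$\tfrac12(2|\zeta|+1)^{-P}\le|Y|\le2(2|\zeta|-1)^{-P}.\tag{6.5}$$

The function $R_\mu/Y$ is holomorphic for $|z|\ge1/8$, and (6.5) bounds it by $A/50$ on $|z|=1/8$. Let $h$ be the polynomial part of its Laurent series. Then $\deg h<P$. Cauchy's estimates give $|h|\le A/10$ on $|z|\le1/10$, and $|R_\mu/Y-h|\le A$ on $|z|\ge1/2$. Therefore $X_\mu=(A+h)Y$ satisfies
$$|X_\mu-R_\mu|\le2A\cdot2(0.8/\eta)^{-P}\le2^{-7\lambda}\qquad\text{for }|z|\ge\tfrac12.\tag{6.6}$$

Since $X_\mu$ vanishes at infinity, it is the sum of the principal parts at its $4P$ simple poles. These poles are the nodes of group $\mu$, and the moduli of the residues are the $c_j$. Their sum is at most $2A\eta$, since $|\mathsf T_{4P}'|\ge4P$ at the zeros of $\mathsf T_{4P}$.

We use the following probes:

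- the zeros of $\mathsf T_{3P}(\zeta)$ in each group, called *inner probes*, with weight $9\lambda^6/A^2$;
- the integers carrying a Cauchy equation, with weight $2^{4\lambda}$;
- the integers carrying a local equation, with weight $2^{4\lambda}/\Theta^2$.

The angles $\arccos\zeta$ of the nodes and inner probes of a group differ by at least $\pi/(24P)$. Also $\log A=O(\lambda\log^2\lambda)$. Hence the system has the asserted order.

Call a choice of charges *coherent* if, in each group $\mu$, the $a_j$ equal the residues times a common sign $\sigma_\mu$. The total field $X(z)=\sum_ja_j/(z-\theta_j)$ is then $\sum_\mu\sigma_\mu X_\mu$. Consider its value at an integer probe, divided by $\Theta$ in the case of a local equation. By (6.6), this value is within $2^{1-4\lambda}$ of the residual of the original equation at the encoded point.

*Step 3: the solvable case.* Take the coherent charges of a rounded solution. Each integer probe contributes at most $9\cdot2^{-4\lambda}$ to $E$. At an inner probe, the field of its own group vanishes. By (6.5) and (6.6), every other group contributes at most $3A2^{-P}$ to the field there. Since $P\ge7\lambda$, summation over all probes gives $E\le1$.

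*Step 4: small energy forces coherence.* Suppose that $|a_j|=c_j$ and $E(a)<9$. Then $|X|\le\lambda^{-3}A$ at all inner probes. Whatever their signs, the other groups contribute at most
$$2\sum_{n\le2^{2\lambda}}\frac{2A\eta}{n/(16M)}=O(\lambda^{-3}A)$$
at such a probe. Thus the field of each group is at most $\lambda^{-2}A$ at its own inner probes.

Write this field as $f(\zeta)/\mathsf T_{4P}(\zeta)$ with $\deg f<4P$. At the nodes $\zeta_j=\cos\frac{(2j+1)\pi}{8P}$ we have $f=\epsilon_j(A+h)\mathsf T_{3P}$ for some signs $\epsilon_j$. Divide with remainder:
$$f=u\,\mathsf T_{3P}+v,\qquad\deg u<P,\quad\deg v<3P.$$
At the zeros of $\mathsf T_{3P}$ we have $|v|\le\lambda^{-2}A$. Their Lebesgue constant is $O(\log P)$, so $|v|\le A/30$ on $[-1,1]$. Since $|\mathsf T_{3P}(\zeta_j)|\ge\cos(3\pi/8)>1/3$, it follows that
$$|u(\zeta_j)-\epsilon_jA|\le A/5.$$

By Bernstein's inequality, $u(\cos\vartheta)$ has Lipschitz constant at most $P\|u\|_\infty$. Every angle in $[0,\pi]$ is within $\pi/(8P)$ of the angle of a node. Hence $\|u\|_\infty\le\frac65A+\frac\pi8\|u\|_\infty$, which gives $\|u\|_\infty\le2A$.

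The values of $u$ at adjacent nodes thus differ by at most $\pi A/2<8A/5$. So all $\epsilon_j$ agree, and the charges are coherent. The integer probes now show that every residual at the encoded point is at most $3\cdot2^{-2\lambda}+2^{1-4\lambda}<2^{-\lambda}$. The chain system is therefore not strictly unsolvable. ∎

### 6.5. Proof of Proposition 5.7

We work with $f=Tx$. A functional is called *admissible* if it has the form
$$\Psi(f)=\Gamma_0\|G(f)-y\|^2+\beta\|f\|^2+\kappa,\tag{6.7}$$
where $\Gamma_0,\beta\ge1$, and $\Gamma_0$, $\beta$, $|\kappa|$, $\|y\|_\infty$ and the variation of $y$ are at most $2^{O(\lambda)}$. Adding a positive multiple of $\|f\|^2$, or a term $\langle G(f),\psi\rangle$, preserves this form as long as the same kind of bounds hold.

*Step 1: the energy on a space of cosines.* Translate nodes and probes so that all $\theta_j\ge1$. For a large integer $D=2^{O(\lambda)}$, move $\theta_j$ to $(k_j/D)^2$, where $k_j$ is an integer within 1 of $D\sqrt{\theta_j}$. This changes $E^*$ by at most $1/8$ and keeps all distances above $2^{-\lambda-1}$. Put
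$$\omega_j=2\pi k_j,\qquad V=\operatorname{span}\{\cos\omega_jt\}\ \subset\ W=\{f:f(t)=f(1-t)\}.$$

For $f\in W$ let $a_j=2\langle f,\cos\omega_jt\rangle$. In (2.1), the coefficient of $t$ is then a cosine series and the rest is a sine series. Hence
$$\langle G(f),\cos\omega_jt\rangle=a_j^2/8.\tag{6.8}$$
For $f\in V$, direct integration gives
$$G(f)=\sum_ja_j^2\Big(\frac t2\cos\omega_jt+\frac{\sin\omega_jt}{2\omega_j}\Big)+\sum_j\sum_{k\ne j}\frac{2\omega_ja_ja_k}{\omega_j^2-\omega_k^2}\sin\omega_jt.\tag{6.9}$$

Put $\phi_j=\sum_lw_l/(\nu_l-\theta_j)$. The off-diagonal part of $E(a)$ equals
$$\sum_{j\ne k}a_ja_k\frac{\phi_j-\phi_k}{\theta_j-\theta_k}.$$
This is the inner product of the double sum in (6.9) with $\sum_j2(2\pi D)^2\phi_j\omega_j^{-1}\sin\omega_jt$. By (6.8), the diagonal terms can be adjusted by adding cosines. We obtain a trigonometric polynomial $\psi$, with degree and coefficients $2^{O(\lambda)}$, such that $\langle G(f),\psi\rangle=E(a)$ on $V$.

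Let $y_0=\frac t2\sum_jc_j^2\cos\omega_jt$, and define
$$q_1(f)=\|f\|^2-4\sum_j\langle G(f),\cos\omega_jt\rangle,\qquad\Psi_0(f)=\Gamma_0\|G(f)-y_0\|^2+\langle G(f),\psi\rangle+q_1(f).$$
By (6.8), $q_1(f)=\operatorname{dist}(f,V)^2$ on $W$. On $V$, Bessel's inequality gives
$$\Psi_0(f)\ge\frac{\Gamma_0}{32}\sum_j(a_j^2-c_j^2)^2+E(a).$$
If $\Psi_0(f)\le E^*$, then $\big||a_j|-c_j\big|\le(32E^*/\Gamma_0)^{1/4}$ for all $j$. Hence $\inf_V\Psi_0\ge E^*-1/8$ for a suitable $\Gamma_0=2^{O(\lambda)}$, which does not depend on $D$.

Let $f_*\in V$ correspond to optimal signs. By (6.9), $\|G(f_*)-y_0\|\le2^{O(\lambda)}/D$. We now fix $D$ so large that $\Psi_0(f_*)\le E^*+1/8$.

*Step 2: removing the restriction to $V$.* Let $\Psi$ be admissible and let $V'\subset W'$ be closed subspaces. Suppose that $q\ge c\operatorname{dist}(\cdot,V')^2$ on $W'$, with an absolute constant $c>0$. Then
$$\inf_{W'}(\Psi+\Gamma q)\ge\inf_{V'}\Psi-2^{O(\lambda)}\Gamma^{-1/2}.\tag{6.10}$$
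Indeed, only $f$ with $\Psi(f)+\Gamma q(f)\le\Psi(0)$ matter. They lie in a ball of radius $2^{O(\lambda)}$, on which $\Psi$ has Lipschitz constant $2^{O(\lambda)}$. Their distance from $V'$ is at most $2^{O(\lambda)}\Gamma^{-1/2}$, so orthogonal projection gives (6.10).

The form $q_1$ serves for the pair $V\subset W$. For the pair $W\subset L^2$ we use
$$q_2(f)=\|f\|^2-\frac1h\int_{1-h}^1G(f)(s)\,ds,\qquad0<h<1.$$
Extend $f$ by zero, and put $\tilde f(t)=f(1-t)$ and $f_h(t)=h^{-1}\int_0^hf(t-s)\,ds$. Then $q_2(f)=\|f\|^2-\langle\tilde f,f_h\rangle$. With norms in $L^2(\mathbb R)$,
$$2q_2(f)=\|\tilde f-f_h\|^2+\|f\|^2-\|f_h\|^2.$$
The map $f\mapsto f_h$ has the Fourier multiplier $\mu(h\xi)$, where $\mu(\xi)=(1-e^{-i\xi})/(i\xi)$. Both $|1-\mu|^2$ and $1-|\mu|^2$ are comparable to $\min\{\xi^2,1\}$. Hence $\|f-f_h\|^2\le C(\|f\|^2-\|f_h\|^2)$, and therefore
$$q_2(f)\ge c\|f-\tilde f\|^2\ge c\operatorname{dist}(f,W)^2,$$
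uniformly in $h$.

Using (6.10) twice, choose first $\Gamma_1$ and then $\Gamma_2$, both $2^{O(\lambda)}$ and independent of $h$, such that $\Psi_2=\Psi_0+\Gamma_1q_1+\Gamma_2q_2$ satisfies $\inf_{L^2}\Psi_2\ge E^*-3/8$.

On the other hand, $q_1(f_*)=0$ and $G(f_*)(1)=\|f_*\|^2$. Since $G(f_*)$ has Lipschitz constant $2^{O(\lambda)}$, we have $q_2(f_*)\le2^{O(\lambda)}h$. For a suitable $h=2^{-O(\lambda)}$ this gives $\Psi_2(f_*)\le E^*+1/4$.

Finally, $\Psi_2$ is admissible, so it equals $2\Gamma_0\Phi_\alpha+\kappa$ with $\alpha=\beta/\Gamma_0$. Rounding $\alpha$ and replacing $y$ by a step function with $2^{O(\lambda)}$ steps changes its infimum by at most $1/8$. The claim follows with $\varepsilon=1/(2\Gamma_0)$. ∎

### 6.6. Proof of Theorem 5.2

Consider a simple graph with vertices $1,\dots,m$. For signs $\sigma$, let $\mu(\sigma)$ be the number of edges whose ends have equal signs. Computing $\mu^*=\min\mu$ is NP-hard [10]. We construct functions $f_\sigma$ with almost the same autoconvolution, whose penalties record $\mu(\sigma)$.

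A quantity is *moderate* if it is $m^{O(1)}$, and *negligible* if it is $O(m^{-a})$ for every $a$. We work on an interval $[0,\Lambda]$ of moderate dyadic length. Unitary dilation to $[0,1]$ preserves Haar coefficients and divides $\alpha$ and $\varepsilon$ by $\Lambda$. We write $N(f)=\sum_\psi|\langle f,\psi\rangle|^p$, with the sum over the Haar basis.

*Step 1: the functions.* Let $W$ be a power of two with $m<W\le2m$. Divide $[0,W^3]$ into *slots* of length $W$. Reserve one slot for each $j=0,\dots,m$, and two for each edge. We use the profiles
$$a_j(t)=Ae^{-t^2}\cos(jWt),\qquad b(t)=e^{-t^2/4},\qquad h_j(t)=\gamma_jt^2e^{-t^2/2}\sin(jWt).$$
Here $t$ is measured from the centre of a slot, and each profile is cut off at the ends of the slot.

Integration by parts gives $\int_0^\infty t^2e^{-t^2/2}\sin\omega t\,dt=-2\omega^{-3}+O(\omega^{-4})$. Thus for $j\ge1$ there is a moderate $\gamma_j$ such that $h_j$ has coefficient 1 for the Haar wavelet whose support is the slot. The corresponding coefficient of $b$ is zero.

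Let $f_0$ equal $a_0$ in its own slot and $b$ in all edge slots. For $j\ge1$, let $f_j$ equal $a_j$ in its own slot, and $\tau h_j$ and $-\tau h_j$ in the first and second slot of each edge at $j$. Put $f_\sigma=\sum_{j=0}^m\sigma_jf_j$ and $f_*=\sum_jf_j$.

The parameters are fixed in the order $\tau,A,\Lambda,\alpha$. Each of them, and its inverse, will be moderate.

*Step 2: the penalty.* The two slots of an edge $\{j,k\}$ contain $\sigma_0b\pm\tau h$, where $h=\sigma_jh_j+\sigma_kh_k$. The two wavelets whose supports are these slots contribute $2\tau^p|\sigma_j+\sigma_k|^p$ to $N(f_\sigma)$.

Every finer wavelet $\psi$ lies in one half of a slot. There $b'$ has constant sign, and $|h'|\le K|b'|$ with a moderate $K$. The primitive of $\psi$ also has constant sign, so integration by parts gives $|\langle h,\psi\rangle|\le K|\langle b,\psi\rangle|$. If $\tau K\le1/2$, then $\psi$ and its copy in the other slot together contribute
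$$2|\langle b,\psi\rangle|^p\big(1+O(\tau^2K^2)\big),$$
since the terms linear in $\tau$ cancel. For support length $l$ we have $|\langle b,\psi\rangle|\le l^{3/2}$, so the sum of $|\langle b,\psi\rangle|^p$ is moderate.

The contribution of the slots containing the $a_j$ does not depend on $\sigma$. Coarser basis functions see only the integrals over slots, and these are negligible for $f_1,\dots,f_m$. Since $p<2$, we can choose $\tau$ as a negative power of $m$ such that
$$\big|N(f_\sigma)-N_0-2^{p+1}\tau^p\mu(\sigma)\big|\le\tau^p/4,\tag{6.11}$$
with $N_0$ independent of $\sigma$.

*Step 3: the transforms.* For $0\le\kappa\le W^{-3}$ put $\hat f(\xi)=\int f(t)e^{-(\kappa+i\xi)t}\,dt$. By conjugate symmetry it suffices to consider $\xi\ge0$. Cutting off the profiles has a negligible effect on these transforms. Hence $\hat f_j$ is uniformly negligible outside
$$I_j=\{\xi\ge0:|\xi-jW|\le W/2\}.$$
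On $I_j$, up to negligible errors, the transform of $a_j$ has modulus comparable to $Ae^{-(\xi-jW)^2/4}$. The transforms of the other parts of $f_j$ are bounded by a moderate multiple of the same Gaussian. For a moderate $A$ and absolute constants $c,C>0$ we therefore have, up to negligible errors,
$$cAe^{-(\xi-jW)^2/4}\le|\hat f_j(\xi)|\le CAe^{-(\xi-jW)^2/4}\qquad\text{on }I_j.\tag{6.12}$$
Taking $\kappa=0$ and using Plancherel's identity, we also see that $\|f_j*f_k\|$ is negligible for $j\ne k$. So is $\|G(f_\sigma)-G(f_*)\|$.

Let $\Lambda=W\Lambda_0$, where $\Lambda_0\ge W^3$ is a power of two. Let $\mathcal H$ be the set of wavelets supported in $[0,\Lambda_0]$ with support length at least $1/\Lambda_0$. The basis functions outside $\mathcal H$ contribute at most $m^{O(1)}\Lambda_0^{-1/2}$ to $N(f_\sigma)$. For fine wavelets this follows from the derivative bound used above, and for coarse ones from $|\langle f_\sigma,\psi\rangle|\le l^{-1/2}\|f_\sigma\|_1$. Choose a moderate $\Lambda_0$ that makes this contribution at most $\tau^p/4$.

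*Step 4: all competitors are close to some $f_\sigma$.* Let $y^\delta$ be a step function within $\alpha/\Lambda$ of $G(f_*)$. Moderately many steps suffice. By Step 3,
$$\frac p\alpha\inf\Phi_\alpha\le\min_\sigma N(f_\sigma)+4\alpha.\tag{6.13}$$

Conversely, let $\Phi_\alpha(f)\le\Phi_\alpha(f_*)$. Then $\|f\|,\|f_\sigma\|\le M$ and $\|G(f)-G(f_*)\|\le M\sqrt\alpha$, with a moderate $M$ independent of $\alpha$.

Extend $f$ by zero and take $\kappa=1/\Lambda_0$. As in the elementary proof of Titchmarsh's theorem [19], the weight suppresses the unobserved part of $f*f$:
$$|\hat f^2-\hat f_*^2|\le M\sqrt{\Lambda\alpha}+\Lambda M^2e^{-W}\le\zeta^2,\qquad\zeta^2:=2M\sqrt{\Lambda\alpha}.$$

Consider the subinterval of $I_j$ on which the left side of (6.12) is at least $3\zeta$. There $|\hat f_*|\ge2\zeta$, so exactly one of $|\hat f-\hat f_*|$ and $|\hat f+\hat f_*|$ is at most $\zeta$. By continuity it is the same one throughout the subinterval. This defines a sign $\sigma_j$. Outside these subintervals, $\hat f_*$, $\hat f_\sigma$ and $\hat f$ are all $O(\zeta)$.

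Thus $\hat f-\hat f_\sigma$ has $L^\infty$-norm $O(\zeta)$ and $L^2$-norm $O(M)$. Its $L^4$-norm is therefore $O(\sqrt{M\zeta})$.

For $\psi\in\mathcal H$, the function $\psi e^{\kappa t}$ has moderate $L^1$-norm and variation. Its ordinary Fourier transform thus has moderate $L^{4/3}$-norm. Parseval's identity and Hölder's inequality give
$$|\langle f-f_\sigma,\psi\rangle|\le m^{O(1)}\alpha^{1/8},$$
with a factor independent of $\alpha$. The set $\mathcal H$ has moderately many elements. If $\alpha$ is a sufficiently large negative power of $m$, we conclude that $N(f)\ge N(f_\sigma)-\tau^p/2$. With (6.11) and (6.13), this yields
$$\Big|\frac p\alpha\inf\Phi_\alpha-N_0-2^{p+1}\tau^p\mu^*\Big|\le\frac34\tau^p.$$

By (6.11), the coefficients of $f_*$ in $\mathcal H$ determine $N_0$ within $\frac34\tau^p$ in polynomial time. Since $2^{p+1}\ge4$, an $\varepsilon$-minimizer with $\varepsilon\le\alpha\tau^p/16$ determines the integer $\mu^*$.

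The instance has size $m^{O(1)}$ and is constructed in polynomial time. This proves the first assertion. The second follows because 3-SAT reduces to the computation of $\mu^*$ in polynomial time. The last holds by the choice of $y^\delta$. ∎

## 7. Conclusions

Global minimization of a nonlinear Tikhonov functional can be based on the structure of the operator alone, without assumptions on the solution. For autoconvolution with the classical penalty, the resulting cost is quasi-polynomial, and under ETH its exponent 3 cannot be improved by any method. For $1\le p<2$ the choice of basis is decisive: Fourier sparsity retains the quasi-polynomial bound, while Haar sparsity leads to a strongly NP-hard problem.

In particular, unless $\mathrm P=\mathrm{NP}$, the behaviour observed in [25] for $p=1.2$ and $p=1.6$ cannot be turned into a polynomial-time guarantee for all data. Our lower bounds concern the worst case, and do not exclude fast methods for particular solutions. The constants in the upper bounds are large, and we make no claim about practical efficiency.

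## List of constants

| Symbol | Meaning | Reference |
|---|---|---|
| $S$ | size of an instance | Definition 2.1 |
| $K,R$ | frequency and amplitude bounds | Lemma 2.3 |
| $r(\theta)$ | numerical rank of off-diagonal blocks | Section 2 |
| $\Gamma=S^2+8S^9$ | weight of the auxiliary equations | Section 3 |
| $\eta=1/(8S^4)$ | pruning distance | Algorithm 1 |
| $\lambda$ | order of a chain or charge system | Definitions 5.3, 5.4 |
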